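# Sharp moment conditions for adaptive Markov chain Monte Carlo algorithms with one simultaneous drift condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adaptive MCMC algorithms that choose among $K\ge2$ kernels with a common target $\pi$, a simultaneous strongly aperiodic minorization, and the weakest simultaneous drift condition $P_\gamma V\le V-1+b\mathbf 1_C$. We determine how much integrability of $V$ under $\pi$ can replace further drift conditions. The answer depends on a constant $h$. For general kernels $h=\log K$. For reversible kernels $h$ is $1/e$ when $K=2$, $2/e$ when $K=3$, and $\log(K-1)$ when $K\ge4$. A finite stationary moment of order $\exp(\kappa V/\log V)$ guarantees ergodicity under diminishing adaptation if and only if $\kappa>h$. This is a case of an exact summability test. If $\pi(e^{\lambda V})<\infty$, the family satisfies $\lceil\lambda/h\rceil$ nested simultaneous drift conditions on an absorbing set of full measure, and there are families which satisfy no more.

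## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm uses its own past to select the next transition kernel from a family $\{P_\gamma\}$. Every kernel preserves the target $\pi$, but the algorithm need not converge to $\pi$. Roberts and Rosenthal [13] (RR) proved that it does under two conditions, diminishing adaptation and containment. The second is usually derived from drift inequalities shared by all the kernels.

Bai [2] studied how many such inequalities are needed. Three nested drift conditions give containment, and so do two when their test functions are suitably related. A single condition $P_\gamma V\le V-cV^\alpha+b\mathbf 1_C$ with $\alpha>0$ is also enough; see also Atchadé and Fort [1] (AF).

For the weakest condition, $P_\gamma V\le V-1+b\mathbf 1_C$, both Bai and Yang [15] assume that $V(X_n)$ is bounded in probability, together with a stationary moment of $V$. For a single kernel, $\pi(V)<\infty$ already produces a second drift condition. Remark 3.2 of [2] suggests doing the same for a family. This raises two questions. Which stationary moment of $V$ removes the assumption on $V(X_n)$? How many simultaneous drift conditions does a given moment provide?

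We answer both for families of $K$ kernels with a simultaneous strongly aperiodic minorization. The answers involve the following constant $h$.

| | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|
| general kernels | $\log 2$ | $\log 3$ | $\log K$ |
| reversible kernels | $1/e$ | $2/e$ | $\log(K-1)$ |

Let $\psi$ be concave and grow at least like $\sqrt v$. The condition $\pi(e^{\psi(V)})<\infty$ guarantees ergodicity under diminishing adaptation, over this class of families, exactly when
$$\sum_{n\ge1}\frac1n\exp\Big(-\frac1h\int_1^n\frac{\psi(u)}{u^2}\,du\Big)<\infty .$$
In particular, no polynomial or stretched exponential moment is enough, even for two reversible kernels. The condition $\pi(e^{\lambda V})<\infty$ guarantees exactly $\lceil\lambda/h\rceil$ nested drift conditions, off a null set. The sufficient condition for ergodicity also covers dominated infinite families. For families that are merely compact, no moment condition suffices.

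The closest earlier threshold is that of Pemantle and Rosenthal [12]. They show that a sequence with negative drift is stable if its increments have bounded conditional $p$th moments for some $p>2$, and that $p=2$ is not enough. Their setting has no invariant measure. Craiu *et al.* [4] treat chains with bounded jumps that are modified on a bounded set. The upper bounds of Brown and Rosenthal [3] use $\pi(V)<\infty$ together with a stronger drift and a rate of adaptation. Our containment result restricts neither the jumps nor the adaptation. To our knowledge, the moment thresholds and the reversible constants are new.

Section 2 fixes notation and Section 3 recalls earlier results. Section 4 bounds the speed at which adaptation can concentrate the chain on rare sets, which is the source of $h$. Section 5 contains the conditions, the main results (Theorems 5.1 and 5.2), the examples and the proofs.

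## 2 Terminology

The state space $\mathcal X$ has a countably generated $\sigma$-algebra. The kernels $P_\gamma$, $\gamma\in\mathcal Y$, are jointly measurable in $(\gamma,x)$ and satisfy $\pi P_\gamma=\pi$. An *adaptive algorithm* is a process $(X_n,\Gamma_n)$, adapted to a filtration $(\mathcal F_n)$, such that
$$P(X_{n+1}\in A\mid\mathcal F_n)=P_{\Gamma_n}(X_n,A).\tag{1}$$
Unless stated otherwise it starts from a fixed point $(x_0,\gamma_0)$. As in AF, the adaptation is *Markovian* if $(X_n,\Gamma_n)$ is a possibly time-inhomogeneous Markov chain.

Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The algorithm is *ergodic* if $\|P(X_n\in\cdot)-\pi\|\to0$. It has *diminishing adaptation* if $\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|\to0$ in probability. It satisfies *containment* if $M_\epsilon(X_n,\Gamma_n)$ is bounded in probability for each $\epsilon>0$, where
$$M_\epsilon(x,\gamma)=\inf\{n\ge1:\|P_\gamma^n(x,\cdot)-\pi\|<\epsilon\}.$$

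We put $\tau_B=\inf\{n\ge1:X_n\in B\}$ and write $\|\cdot\|_p$ for the norm of $L^p(\pi)$. The letter $c$ denotes positive constants which may change from line to line.

## 3 Simultaneous Drift Conditions

**Theorem 3.1** (Roberts and Rosenthal [13]). *Diminishing adaptation and containment together imply ergodicity.*

Call a set $B$ *simultaneously small* if $\pi(B)>0$ and there are $m\ge1$, $\delta'>0$ and probability measures $\nu'_\gamma$ with $P_\gamma^m(x,\cdot)\ge\delta'\nu'_\gamma$ for all $x\in B$ and all $\gamma$.

Following [2], a family of $\phi$-irreducible kernels is *simultaneously polynomially ergodic with $q$ drift conditions*, written S.P.E.$(q)$, if the following holds. There are a simultaneously small set $B$, finite functions $1\le V_0\le\dots\le V_q$, and constants $b_k<\infty$, $\alpha_k\in(0,1)$ such that, for $0\le k<q$ and all $\gamma$,
$$P_\gamma V_{k+1}\le V_{k+1}-V_k+b_k\mathbf 1_B,\qquad V_k-b_k\ge\alpha_kV_k\ \text{ on }B^c.\tag{2}$$
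Moreover $\sup_BV_q<\infty$, and $\pi(V_q^\beta)<\infty$ for some $\beta\in(0,1]$.

For $\alpha\in(0,1)$, say that the family satisfies J$(\alpha)$ if it has a simultaneous drift of the Jarner–Roberts form [9],
$$P_\gamma U\le U-c_1U^\alpha+b'\mathbf 1_B\quad\text{for all }\gamma.\tag{3}$$
Here $U\ge1$ is finite, $c_1>0$, $B$ is simultaneously small, and $\sup_BU<\infty$.

**Theorem 3.2** (Bai [2, Theorem 5.3(i)–(iii)]). *An algorithm with diminishing adaptation is ergodic in each of the following cases:*

*(i) S.P.E.$(q)$ holds with $q\ge3$;*

*(ii) S.P.E.$(2)$ holds and $V_1\le f(V_0)$ for an increasing function $f$;*

*(iii) the kernels are $\phi$-irreducible and J$(\alpha)$ holds, with $c_1U^\alpha\ge b'$ off $B$ and $\pi(U^\beta)<\infty$ for some $\beta\in(0,1]$.*

**Remark 3.1.** Yang's theorem, as stated in [2, Theorem 3.3], has four hypotheses besides diminishing adaptation:

- Y1: a simultaneous one-step minorization on $C$;
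- Y2: $P_\gamma V\le V-1+b\mathbf 1_C$ with $\pi(V)<\infty$;
- Y3: compactness of $\mathcal Y$ for the metric $d(\gamma,\gamma')=\sup_x\|P_\gamma(x,\cdot)-P_{\gamma'}(x,\cdot)\|$;
- Y4: boundedness in probability of $V(X_n)$.

The general theorem of AF [1, Theorem 2.1] assumes a uniform bound on $E[r(\tau_C)]$ for the adaptive process, where $\sum_n1/r(n)<\infty$. This bound and (Y4) concern the adaptive process. Our conditions concern only the kernels and the target.

## 4 The speed of concentration

A chain started from $\pi$ keeps the law $\pi$ under any deterministic sequence of kernels. An adaptive algorithm can move it into a set of small $\pi$-measure. We bound the speed of this for two types of family.

- **G$(K)$**, for real $K>1$: there is a nonnegative kernel $M$ with $P_\gamma\le M$ for all $\gamma$ and $\pi M\le K\pi$. In this case put $h=\log K$.
- **R$(K)$**, for an integer $K\ge2$: $\mathcal Y=\{1,\dots,K\}$ and each $P_\gamma$ is reversible with respect to $\pi$. In this case put
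$$h=h_K:=\begin{cases}(K-1)/e,&K=2,3,\\ \log(K-1),&K\ge4.\end{cases}$$

**Remark 4.1.** Any $K$ kernels satisfy G$(K)$, with $M=\sum_\gamma P_\gamma$. Some continuous families are also covered. Gaussian random walk Metropolis kernels on $\mathbb R^d$ with covariances $aI\le\Sigma\le AI$ satisfy $P_\Sigma\le \mathrm{Id}+(A/a)^{d/2}P_{AI}$. So G$(K)$ holds for them with $K=1+(A/a)^{d/2}$.

**Theorem 4.1.** *Assume G$(K)$ or R$(K)$. For an adaptive algorithm with any initial law, let $E_0\in\mathcal F_t$ satisfy $P(E_0,\,X_t\in\cdot)\le L\pi$. Then for all measurable $g\ge0$, $n\ge1$ and $p\ge2$,*
$$E[g(X_{t+n});E_0]\le eL(n+1)\exp\Big(\frac{hn}{p}+\frac{c_0n}{p^2}\Big)\|g\|_p,\tag{4}$$
*where $c_0$ depends only on $K$.*

**Proof:** Under G$(K)$, (1) gives $E[g^p(X_{t+n});E_0]\le L\,\pi M^n(g^p)\le LK^n\|g\|_p^p$. Since $P(E_0)\le L$, Hölder's inequality gives (4).

Now assume R$(K)$. By monotone convergence we may take $g$ bounded. Let $Tg=\max_iP_ig$. Then $E[g(X_{t+n})\mid\mathcal F_t]\le T^ng(X_t)$, so the left side of (4) is at most $L\|T^ng\|_p$.

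Put $z=\max(e,K-1)$ and $a=(z/e)^{1/(p-1)}\ge1$. For $u,w\ge0$,
$$u^{p-1}w\le au^p+\omega w^p,\qquad \omega:=\max_{x\ge0}(x^{p-1}-ax^p)=\frac1p\Big(\frac{p-1}{pa}\Big)^{p-1}\le\frac{e^{1/p}}{pz}.\tag{5}$$
Let $\Lambda_p=a+(K-1)\omega$. Since $\log z-1+(K-1)/z=h_K$, we have $\Lambda_p\le1+h_K/p+c_0/p^2$.

We claim that every bounded $G\ge0$ satisfies
$$\int G^{p-1}\,TG\,d\pi\le\Lambda_p\|G\|_p^p.\tag{6}$$
Partition $\mathcal X$ into sets $A_i$ on which $TG=P_iG$, and let $m_i(dx,dy)=\pi(dx)P_i(x,dy)$. The restriction of $m_i$ to $A_i\times A_i$ is symmetric, so Hölder's inequality gives
$$\int_{A_i\times A_i}G(x)^{p-1}G(y)\,dm_i\le\int_{A_i\times A_i}G(x)^p\,dm_i .$$
By (5) and stationarity,
$$\int_{A_i\times A_i^c}G(x)^{p-1}G(y)\,dm_i\le a\int_{A_i\times A_i^c}G(x)^p\,dm_i+\omega\int_{A_i^c}G^p\,d\pi .$$
Add these inequalities and sum over $i$. As $a\ge1$ and each point lies in $K-1$ of the sets $A_i^c$, we obtain (6).

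Let $\Lambda=(1+1/n)\Lambda_p>1$. The map $G\mapsto g+TG/\Lambda$ is a contraction of the bounded nonnegative functions in the supremum norm. Its fixed point $G$ satisfies $g\le G$ and $TG\le\Lambda G$, so $T^ng\le\Lambda^nG$. Multiply the fixed point equation by $G^{p-1}$, integrate, and apply (6):
$$\|G\|_p^p\le\|G\|_p^{p-1}\|g\|_p+\frac n{n+1}\|G\|_p^p .$$
Hence $\|G\|_p\le(n+1)\|g\|_p$ and $\|T^ng\|_p\le e(n+1)\Lambda_p^n\|g\|_p$. □

**Remark 4.2.** Taking $g$ to be an indicator shows that an algorithm started from $\pi$ is unlikely to lie, at time $n$, in a given set of measure $e^{-(h+\epsilon)n}$. The constant $\log K$ is the familiar information bound for feedback control; compare [14]. Power means are used to bound controlled random walks in [8], and the last step above is the usual resolvent argument for dissipative operators. The gain from reversibility is in (6).

## 5 Stationary Moments of the Test Function

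### 5.1 Conditions

A *gauge* is a continuous concave function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and $\psi(v)\ge\sqrt v$ for large $v$. We use the following conditions.

- **B1:** there are a set $C$, a constant $\delta\in(0,1)$ and probability measures $\nu_\gamma$, measurable in $\gamma$, with $\nu_\gamma(C)=1$ and $P_\gamma(x,\cdot)\ge\delta\mathbf 1_C(x)\nu_\gamma$;
- **B2:** there are $V:\mathcal X\to[1,\infty)$ and $b<\infty$ with $P_\gamma V\le V-1+b\mathbf 1_C$ for all $\gamma$;
- **B3:** $\pi(e^{\psi(V)})<\infty$ for the gauge $\psi$;
- **B4:** G$(K)$ or R$(K)$ holds, and $h$ is the corresponding constant.

For $v\ge1$ define
$$\Psi(v)=\int_1^v\frac{\psi(u)}{u^2}\,du,\qquad \rho(v)=\frac1v\,e^{-\Psi(v)/h}.$$

**Remark 5.1.** A gauge is strictly increasing and subadditive, and $\psi(u)\le\psi(1)u$ for $u\ge1$. Its inverse $\chi$ is convex. For large $y$, and for $A,v\ge1$,
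$$y/\psi(1)\le\chi(y)\le y^2,\qquad 0\le\Psi(Av)-\Psi(v)\le\psi(1)\log A.\tag{7}$$
Integration by parts gives
$$\int_{\psi(1)}^y\frac{dx}{\chi(x)}=\int_1^{\chi(y)}\frac{d\psi(u)}u=\Psi(\chi(y))+O(1).\tag{8}$$
For large $y$ and $0\le a\le y$, convexity and (7) give
$$\chi(y+a)\le\chi(y)+a\chi(2y)/y\le(1+4a\psi(1))\,\chi(y).\tag{9}$$

### 5.2 Main Results

**Theorem 5.1.** *Let $\psi$ be a gauge.*

*(i) Suppose that (B1)–(B4) hold and $\sum_n\rho(n)<\infty$. Then, for every adaptive algorithm and every initial point, $V(X_n)$ is bounded in probability and containment holds. With diminishing adaptation, the algorithm is ergodic.*

*(ii) Let $K\ge2$ be an integer, let $h=\log K$ (respectively $h=h_K$), and suppose $\sum_n\rho(n)=\infty$. Then there are $K$ kernels (respectively $K$ reversible kernels) on a countable space satisfying (B1)–(B3), and an algorithm with Markovian adaptation, such that*
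$$P(\Gamma_{n+1}\ne\Gamma_n)\to0\qquad\text{and}\qquad\limsup_n\|P(X_n\in\cdot)-\pi\|=1.\tag{10}$$

*(iii) For every increasing $F:[1,\infty)\to[1,\infty)$ there is a countable family of reversible kernels satisfying (B1), (B2), (Y3) and $\pi(F(V))<\infty$, for which some Markovian adaptation satisfies (10).*

**Remark 5.2.** The gauge $\psi(v)=\kappa v/\max(2,\log v)$ has $\rho(n)\asymp n^{-1}(\log n)^{-\kappa/h}$. This moment therefore guarantees ergodicity if and only if $\kappa>h$. Taking $\kappa=1/e$ in (ii) shows that (Y4) cannot be removed from Yang's theorem, even for two reversible kernels with $\pi(\exp V^a)<\infty$ for all $a<1$.

**Theorem 5.2.** *Let $\lambda>0$ and $\psi(v)=\lambda v$.*

*(i) Suppose that $\mathcal Y$ is finite and (B1)–(B4) hold. Then J$(\alpha)$ holds for each $0<\alpha<\lambda/(\lambda+h)$, and S.P.E.$(q)$ holds for each $1\le q\le\lceil\lambda/h\rceil$. In each case the conclusion holds on a set of full $\pi$-measure that is absorbing for all the kernels.*

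*(ii) Let $K\ge2$ be an integer and let $h=\log K$ (respectively $h=h_K$). There are $K$ kernels (respectively $K$ reversible kernels) on a countable space, with $\pi>0$ everywhere and satisfying (B1)–(B3), for which J$(\alpha)$ fails for every $\alpha\in[\lambda/(\lambda+h),1)$ and S.P.E.$(q)$ fails for every $q>\lceil\lambda/h\rceil$. They fail for every choice of test functions and small set.*

**Remark 5.3.** By (ii) with $\lambda\le h$, even an exponential moment need not give the second simultaneous drift condition sought in [2, Remark 3.2]. Also, the proof of (i) uses (B4) only through (4). So (ii) shows that, for integer $K$, neither value of $h$ in Theorem 4.1 can be lowered.

### 5.3 Examples

All the examples have state space $\mathcal X=S\cup\{o\}$ with $S$ countable. We specify a function $v:S\to[2,\infty)$ and put $V=1+v$ on $S$ and $V(o)=1$. We also specify a measure $\mu>0$ on $S$ with $\mu(V)\le1/8$, and substochastic matrices $R_\gamma$ on $S$ such that
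$$\mu R_\gamma\le\mu,\qquad R_\gamma v\le v-1,\qquad\sup_\gamma R_\gamma(x,S)<1\ \text{ for each }x.\tag{11}$$
Let $\pi=\mu$ on $S$ and $\pi(o)=1-\mu(S)$. For $x,y\in S$ set
$$P_\gamma(x,y)=R_\gamma(x,y),\qquad P_\gamma(o,y)=\frac{\mu(y)-\mu R_\gamma(y)}{\pi(o)},$$
and send the remaining mass of each row to $o$.

Then $\pi P_\gamma=\pi$. If $R_\gamma$ is in detailed balance with $\mu$, then $\mu R_\gamma(y)=\mu(y)R_\gamma(y,S)$, so $P_\gamma$ is reversible. Since $\pi(o)\ge7/8$, we have $P_\gamma(o,o)\ge6/7$ and $P_\gamma V(o)\le8/7$. Thus (B1) and (B2) hold with $C=\{o\}$, $\delta=1/2$ and $b=2$.

The first two examples use parameters $z>1$ and $s\in(0,1]$ with $h=s\log z$. Put $y_\ell=\ell\log z-\sqrt\ell$, and take a large even $\ell_0$ with $y_{\ell_0-2}\ge\psi(2)$. Define
$$v_\ell=v_{\ell+1}=\chi(y_\ell)\quad(\ell\ge\ell_0\text{ even}),\qquad\theta_\ell=\frac{v_\ell-1}{v_{\ell+1}}\quad(\ell\ge\ell_0).$$
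The points of $S$ are pairs $(\ell,i)$ with *level* $\ell\ge\ell_0$, and $v(\ell,i)=v_\ell$. Entries of $R_i$ that are not listed are zero.

**Example 5.3** (reversible kernels). Let $z=\max(e,K-1)$ and $s=(K-1)/z$, so that $s\log z=h_K$. The second coordinate ranges over $\{1,\dots,K\}$, and $\mu(\ell,i)=\varepsilon z^{-\ell}$. For $j\ne i$ put
$$R_i((\ell,i),(\ell+1,j))=\frac{\theta_\ell}{z},\qquad R_i((\ell+1,j),(\ell,i))=\theta_\ell,\qquad R_i((\ell,i),(\ell,i))=(1-s)\Big(1-\frac1{v_\ell}\Big).$$
Detailed balance is immediate, and all row sums are below one. Further, $R_iv(\ell,i)=v_\ell-1$, and $R_iv(\ell+1,j)=\theta_\ell v_\ell\le v_{\ell+1}-1$ for $j\neq i$. So (11) holds.

**Example 5.4** (general kernels). Let $z=K$ and $s=1$. The second coordinate ranges over $\{0,\dots,K\}$. Put $\mu(\ell,i)=\varepsilon z^{-\ell}$ for $i\ge1$, and $\mu(\ell,0)=\varepsilon Kv_\ell z^{-\ell}$. For $1\le i\le K$ put
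$$R_i((\ell,i),(\ell+1,j))=\frac{\theta_\ell}K\quad(1\le j\le K),\qquad R_i((\ell,j),(\ell,0))=1-\frac1{v_\ell}\quad(0\le j\le K,\ j\ne i).$$
For $j\ge1$ we have $\mu R_i(\ell+1,j)=\theta_\ell\,\mu(\ell+1,j)$. Also
$$\mu R_i(\ell,0)\le(K-1)\varepsilon z^{-\ell}+(1-1/v_\ell)\mu(\ell,0)\le\mu(\ell,0).$$
Finally $R_iv=v-1$ and all row sums are below one. So (11) holds.

In both examples $\psi(1+v_\ell)\le\psi(1)+y_\ell$ and $v_\ell=O(\ell^2)$. Hence $\mu(e^{\psi(V)})\le c\varepsilon\sum_\ell\ell^2e^{-\sqrt\ell}<\infty$, which gives (B3). We take $\varepsilon$ small enough that $\mu(V)\le1/8$.

Both examples allow the algorithm to do two things.

*Climbing.* Let $\gamma_*(\ell,i)=i$ for $i\ge1$, and $\gamma_*=1$ at the other states. Write $P_*(x,\cdot)=P_{\gamma_*(x)}(x,\cdot)$. From $(\ell,i)$ with $i\ge1$, this kernel goes up one level with probability $s\theta_\ell$, keeping the second coordinate positive. It holds with probability $(1-s)(1-1/v_\ell)$, and otherwise goes to $o$.

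*Waiting.* Suppose the chain is at $(\ell,i)$ with $\ell$ even and $i\ge1$. In Example 5.3 use $P_i$ from then on, and in Example 5.4 use a fixed $P_j$ with $j\ne i$. Until the return to $o$, each step avoids $o$ with probability exactly $1-1/v_\ell$.

**Example 5.5** (a compact family). Given $F$, choose $m_\ell>0$, $\ell\ge2$, with $\sum_\ell m_\ell\,(1+2^\ell+F(1+2^\ell))\le1/8$. Level $\ell$ is a finite set of at least $m_\ell/m_{\ell+1}$ points, which share the $\mu$-mass $m_\ell$ equally. On it $v=2^\ell$. Let $\mathcal Y=S\cup\{\infty\}$, and let $R_\infty$ be diagonal with entries $1-1/v$.

For $x$ in level $\ell$, obtain $R_x$ from $R_\infty$ by the following changes.

- The point $x$ holds with probability $(1-2/\ell)(1-2^{-\ell})$, and moves to a uniform point of level $\ell+1$ with probability $(1-2^{-\ell})/\ell$.
- Each point of level $\ell+1$ moves to $x$ with probability $(1-2^{-\ell})\mu(x)/(\ell m_{\ell+1})$. This is at most $1/\ell$, and is subtracted from its holding probability.

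Detailed balance holds. We have $R_xv(x)=v(x)-1$, and the second change only lowers $R_xv$, so (11) holds. Moreover $d(x,\infty)\le2/\ell$. Thus $\mathcal Y$ is a convergent sequence together with its limit, and (Y3) holds.

**Remark 5.4.** All three families satisfy S.P.E.$(1)$. Take $B=\{o\}$, $V_1=4V-3$, $V_0=1+3\cdot\mathbf 1_S$, $b_0=2$ and $\alpha_0=1/2$. By Lemma 5.6 below they also converge uniformly on sublevel sets of $V$. Hence Theorem 3.4 of [2], quoted there from a preprint of AF, and the case $q=1$ of [2, Remark 5.8] fail for Markovian adaptation as defined in Section 2. We do not address the narrower reading in which $\Gamma_{n+1}$ is a function of $(X_n,\Gamma_n)$. Theorem 2.1 of [1] includes the return time hypothesis of Remark 3.1 and is not affected.

### 5.4 Proof of Theorem 5.1

Assume (B1), (B2) and $\pi(V)<\infty$. Put
$$Q_\gamma(x,\cdot)=P_\gamma(x,\cdot)-\delta\mathbf 1_C(x)\nu_\gamma,\qquad W=V+b/\delta.$$
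Integrating (B2) gives $\pi(C)\ge1/b$, and stationarity gives $\pi\ge\delta\pi(C)\nu_\gamma$. Together with (B2) this yields
$$\delta\nu_\gamma\le b\pi,\qquad Q_\gamma W\le W-1.\tag{12}$$

We use Nummelin's splitting [11] in the retrospective form of [10]. After $X_{n+1}$ is drawn, use an independent uniform variable to toss a coin $\xi_{n+1}$. Its success probability is the density of $\delta\mathbf 1_C(X_n)\nu_{\Gamma_n}$ with respect to $P_{\Gamma_n}(X_n,\cdot)$, evaluated at $X_{n+1}$. Add the coins to the filtration. Then (1) remains true, and
$$P(X_{n+1}\in A,\ \xi_{n+1}=0\mid\mathcal F_n)=Q_{\Gamma_n}(X_n,A).$$
A time $n$ with $\xi_n=1$ is a *regeneration*.

**Lemma 5.6.** *Under (B1), (B2) and $\pi(V)<\infty$, for every $R<\infty$,*
$$\lim_n\ \sup_\gamma\ \sup_{V(x)\le R}\|P_\gamma^n(x,\cdot)-\pi\|=0.$$

**Proof:** We make the Wiener algebra proof of the renewal theorem [7] uniform in $\gamma$. Fix $\gamma$ and drop it from the notation. By (12), $\sum_nQ^n1\le W$, so $Q^n1\le W/(n+1)$. Iterating $\pi=\pi Q+\delta\pi(C)\nu$ gives
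$$\pi=\delta\pi(C)\sum_{k\ge0}\nu Q^k.$$
The sequence $r_n=\nu Q^n1$ is nonnegative and nonincreasing, and
$$r_0=1,\qquad r_1=1-\delta,\qquad\sum_{k\ge n}r_k=\frac{\pi Q^n1}{\delta\pi(C)}\le\frac{b\,\pi(W)}{\delta(n+1)}.$$
The nonnegative nonincreasing sequences with these first two terms and this tail bound form a compact set $\mathcal R\subset\ell^1$, independent of $\gamma$.

For $r\in\mathcal R$ let $\hat r(\zeta)=\sum r_n\zeta^n$. Then $(1-\zeta)\hat r(\zeta)=1-\sum_{n\ge1}(r_{n-1}-r_n)\zeta^n$. Since $r_0-r_1>0$, this vanishes in the closed unit disc only at $\zeta=1$, where $\hat r(1)\ge1$. By Wiener's lemma, $r$ is invertible in the convolution algebra $\ell^1(\mathbb Z_+)$. Inversion is continuous, so the inverses form a compact set and have uniformly small tails.

Let $g_n$ be the probability of a regeneration at time $n$ when there is one at time $0$. Its generating function is $1/((1-\zeta)\hat r(\zeta))$. Hence $g_n\to1/\hat r(1)=\delta\pi(C)$ uniformly in $\gamma$. It follows that $\nu P^n=\sum_{k\le n}g_{n-k}\,\nu Q^k$ converges to $\pi$ uniformly in $\gamma$. Finally, from $x$ the first regeneration occurs after time $n/2$ with probability at most $2W(x)/n$. Conditioning on its time completes the proof. □

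The next estimate holds uniformly over all adaptation rules.

**Proposition 5.7.** *Assume (B1)–(B4). For an adaptive algorithm with any initial law, let $E_0\in\mathcal F_t$ satisfy $P(E_0,\,X_t\in\cdot)\le L\pi$. Put $E_k=E_0\cap\{\xi_{t+1}=\dots=\xi_{t+k}=0\}$. Then*
$$P(E_k)\le cL\rho(k),\qquad k\ge1,$$
*where $c$ does not depend on the algorithm, $t$, $E_0$ or $L$.*

**Proof:** Let $a_k=P(E_k)$ and $u_k=E[W(X_{t+k});E_k]$. By (12),
$$u_{k+1}\le u_k-a_k,\qquad u_0\le L\pi(W).\tag{13}$$
For $k\ge k_0$, with $k_0$ large, put $d_k=hk+k^{3/4}$, $w_k=\chi(d_k)$ and $p=\sqrt k$.

If $v>w_k$, then $y=\psi(v)>d_k\ge2p$ and $v\le y^2$. Hence
$$v^pe^{-\psi(v)}\le y^{2p}e^{-y}\le d_k^{2p}e^{-d_k}.$$
By (B3), the function $g=V\mathbf 1\{V>w_k\}$ therefore has $\|g\|_p\le c\,d_k^2e^{-d_k/p}$. Theorem 4.1 gives
$$\epsilon_k:=E[g(X_{t+k});E_0]\le cLk^3e^{-k^{1/4}}.\tag{14}$$

Let $\bar w_k=w_k+b/\delta$. Then $u_k\le\bar w_ka_k+\epsilon_k$, so (13) yields
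$$u_{k+1}\le(1-1/\bar w_k)u_k+\epsilon_k .$$
With $\sigma_k=\sum_{j=k_0}^{k-1}1/\bar w_j$, this implies $e^{\sigma_{k+1}}u_{k+1}\le e^{\sigma_k}u_k+e^{\sigma_{k+1}}\epsilon_k$. By (7) we have $w_j\ge cj$, so $e^{\sigma_k}$ grows at most polynomially. Summing and using (14), we obtain $u_k\le cLe^{-\sigma_k}$.

To estimate $\sigma_k$, note that
$$\int_{d_j}^{d_{j+1}}\frac{dx}{\chi(x)}\le\frac{h+j^{-1/4}}{w_j}=\frac h{\bar w_j}+O(j^{-5/4}).$$
By (8) and (7), $h\sigma_k\ge\Psi(w_k)-O(1)\ge\Psi(k)-O(1)$. Thus $u_k\le cLe^{-\Psi(k)/h}$.

The $a_k$ decrease, so (13) gives $ka_k/2\le u_{\lfloor k/2\rfloor}$. One more use of (7) proves the bound for large $k$. For small $k$ use $a_k\le L$. □

**Proof of Theorem 5.1(i):** By the supermartingale inequality in (13), the probability of no regeneration up to time $n$ is at most $W(x_0)/(n+1)$.

Otherwise we decompose according to the last regeneration time $t=n-k$, as is done with last visits in [12], [2] and [1]. By (12), Proposition 5.7 applies to $E_0=\{\xi_t=1\}$ with $L=b$. Also $P(E_k,\,V(X_n)>R)\le u_k/R\le b\pi(W)/R$. Therefore
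$$P(V(X_n)>R)\le\frac{W(x_0)}{n+1}+\sum_{k\ge0}\min\Big\{c\rho(k\vee1),\ \frac{b\pi(W)}R\Big\}.$$
The sum does not depend on $n$, and it tends to zero as $R\to\infty$ by dominated convergence. So $V(X_n)$ is bounded in probability. Lemma 5.6 gives containment, and Theorem 3.1 gives ergodicity. □

For the negative results, fix a map $\gamma_*:\mathcal X\to\mathcal Y$. An *attempt* is a rule for one excursion from $o$. It uses the parameter $\gamma_*(X_n)$ up to a stopping time. At that time it selects one parameter and keeps it until the return to $o$.

The next lemma aims many attempts at a common deadline, an idea taken from [12, Section 3].

**Lemma 5.8.** *Consider a countable family constructed as in (11). Suppose that for each $r\ge1$ there is an attempt with $P(\tau_o>r)\ge p_r$, where $\sum_rp_r=\infty$. Then some algorithm with Markovian adaptation satisfies (10).*

**Proof:** Choose $0=N_0<N_1<\cdots$ with $\sum_{r=1}^{N_m-N_{m-1}}p_r\ge m^2$. For $N_{m-1}\le t<N_m$ put $\eta_t=1/m$. Start at $(o,\gamma_*(o))$. Whenever $X_t=o$, launch with probability $\eta_t$ the attempt with index $r=N_m-t$. Outside attempts, leave the parameter unchanged.

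Let $f_k$ be the probability that $\tau_o>k$ for the chain from $o$ that always uses $\gamma_*$. By (B2), $\sum_kf_k<\infty$. A change of parameter at time $n$ requires an attempt, launched at some $t\le n$, which has used $\gamma_*$ at times $t,\dots,n-1$ and has not returned to $o$. Hence
$$P(\Gamma_n\ne\Gamma_{n-1})\le\sum_{k=0}^nf_k\,\eta_{n-k}\to0 .$$

For $N_{m-1}\le t<N_m$, consider the event that an attempt is launched at $t$ and has not returned by time $N_m$. These events are disjoint, so
$$1\ge\frac1m\sum_{t=N_{m-1}}^{N_m-1}P(X_t=o)\,p_{N_m-t}\ge m\min_{N_{m-1}\le t<N_m}P(X_t=o).$$
Thus $P(X_{t_m}=o)\to0$ along some sequence $t_m\to\infty$. For every $x$,
$$P(X_{t_m}=o)\ge P(X_{t_m-1}=x)\,\inf_\gamma P_\gamma(x,o),$$
and the infimum is positive. So the law of $X_{t_m-1}$ gives vanishing mass to each finite set, and its distance from $\pi$ tends to $1$.

To make the adaptation Markovian we use the device of Derman and Strauch [5]. Take the Markov chain whose transition at time $n$ is the conditional law of $(X_{n+1},\Gamma_{n+1})$ given $(X_n,\Gamma_n)$. From pairs $(x,\gamma)$ of probability zero, move by $P_\gamma$ and keep $\gamma$. This chain satisfies (1). By induction it has the same joint law at times $n$ and $n+1$ as the original process, for every $n$. So it satisfies (10). □

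**Lemma 5.9.** *In Examples 5.3 and 5.4, start the chain $P_*$ at $(\ell_1,1)$. It reaches an even level $\ell\ge\ell_1$ before $o$ with probability at least $c\rho(v_\ell)$, where $c>0$ does not depend on $\ell$.*

**Proof:** The probability of passing from level $j$ to level $j+1$ before hitting $o$ is
$$\frac{s\theta_j}{1-(1-s)(1-1/v_j)}=\frac{v_j}{v_{j+1}}\Big(1+\frac1{s(v_j-1)}\Big)^{-1}.$$
The required probability is therefore at least
$$\frac{v_{\ell_1}}{v_\ell}\exp\Big(-\frac1s\sum_{j=\ell_1}^{\ell-1}\frac1{v_j-1}\Big).$$
Since $v_j\ge\chi(y_{j-1})\ge cj$, the sum is at most $\sum_{j=\ell_1}^{\ell}1/\chi(y_j)+O(1)$. Since $y_j-y_{j-1}\ge\log z-j^{-1/2}$,
$$\frac{\log z}{\chi(y_j)}\le\int_{y_{j-1}}^{y_j}\frac{dx}{\chi(x)}+O(j^{-3/2}).$$
By (8), the sum is at most $\Psi(v_\ell)/\log z+O(1)$. The lemma follows because $s\log z=h$. □

**Proof of Theorem 5.1(ii):** Use Example 5.4 (respectively Example 5.3). Given $r$, let $\ell$ be the first even level with $v_\ell\ge r$. By (9), $v_\ell\le cr$.

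The attempt climbs until it reaches a state $(\ell,i)$ with $i\ge1$, and then waits. Its first step goes to $(\ell_0,1)$ with a fixed positive probability. Once it waits, it avoids $o$ for $r$ further steps with probability $(1-1/v_\ell)^r\ge1/4$. By Lemma 5.9 and (7),
$$P(\tau_o>r)\ge c\rho(r).$$
Now apply Lemma 5.8. □

This also shows that Proposition 5.7 has the correct order for every gauge and every integer $K\ge2$.

**Proof of Theorem 5.1(iii):** Use Example 5.5, with $\gamma_*(x)=x$ on $S$ and $\gamma_*(o)=\infty$. Under this rule the chain enters level $2$ from $o$ with positive probability. It passes from level $\ell$ to level $\ell+1$ before hitting $o$ with probability
$$\frac12\Big(1+\frac{\ell}{2(2^\ell-1)}\Big)^{-1}.$$
An excursion thus reaches level $\ell$ with probability at least $c2^{-\ell}$. Given $r$, take the least $\ell\ge2$ with $2^\ell\ge r$, and switch to $P_\infty$ on reaching that level. This attempt has $P(\tau_o>r)\ge c/r$, so Lemma 5.8 applies. □

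### 5.5 Proof of Theorem 5.2

Here $\rho(n)=n^{-1-\lambda/h}$.

**Proof of (i):** Fix $0<\alpha<\lambda/(\lambda+h)$, so that $\sum_k\rho(k)^{1-\alpha}<\infty$. Define
$$U_0=1,\qquad U_{N+1}=\max_\gamma Q_\gamma U_N+U_N^\alpha .$$
These functions are bounded, and they increase with $N$ to a limit $U$.

Fix $N$. Start from $X_0\sim\pi$, and for $k<N$ let $\Gamma_k$ maximize $Q_\gamma U_{N-k-1}(X_k)$. Let $E_k$ be the event of no regeneration up to time $k$, and put $Z_k=E[U_{N-k}(X_k);E_k]$. Then
$$Z_k=Z_{k+1}+E[U_{N-k-1}^\alpha(X_k);E_k].$$
In particular $Z_k\le Z_0$. By Hölder's inequality and $U_{N-k-1}\le U_{N-k}$, the last term is at most $Z_0^\alpha P(E_k)^{1-\alpha}$. Sum over $k$ and apply Proposition 5.7 with $t=0$ and $L=1$. This gives $Z_0\le1+cZ_0^\alpha$, with $c$ independent of $N$.

Since $Z_0=\pi(U_N)$, we conclude that $\pi(U)<\infty$. Passing to the limit in the recursion gives $Q_\gamma U+U^\alpha\le U$. By (12), on $\mathcal X_0=\{U<\infty\}$,
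$$P_\gamma U\le U-U^\alpha+b',\qquad b'=b\pi(U).\tag{15}$$
So $\mathcal X_0$ has full measure and is absorbing for every kernel. We work on $\mathcal X_0$ from now on.

Let $B=\{U\le R\}$ with $R$ large. From $Q_\gamma U\le U-1$ we get $Q_\gamma^m1\le1/2$ on $B$ for an integer $m\ge2R$. Since $\nu_\gamma P_\gamma\ge\delta\nu_\gamma$, conditioning on the first regeneration gives $P_\gamma^m(x,\cdot)\ge\frac12\delta^m\nu_\gamma$ for $x\in B$. Thus $B$ is simultaneously small. As $R$ is arbitrary, each $P_\gamma$ is $\nu_\gamma$-irreducible. When $R^\alpha\ge2b'$, (15) gives J$(\alpha)$ with $c_1=1/2$.

Now let $q\le\lceil\lambda/h\rceil$, which means $q<1+\lambda/h$. We may then choose $\alpha>1-1/q$. Put
$$\beta_k=1-(q-k)(1-\alpha)\in(0,1],\qquad V_k=\frac{2^k\,U^{\beta_k}}{\beta_1\cdots\beta_k},\qquad0\le k\le q.$$
As in [9, Lemma 3.5], concavity and (15) give $P_\gamma U^\beta\le U^\beta-\beta U^{\beta-1+\alpha}+\beta b'$ for $\beta\in(0,1]$. Therefore
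$$P_\gamma V_{k+1}\le V_{k+1}-2V_k+b_k$$
with constants $b_k$ independent of $R$. Take $R$ so large that $V_k\ge2b_k$ off $B$ for every $k<q$. Then (2) holds with $\alpha_k=1/2$. Finally, $V_q$ is a multiple of $U$, so it is integrable and bounded on $B$. □

**Proof of (ii):** Use Example 5.4 (respectively Example 5.3). Now $v_\ell\asymp\ell$ and $\theta_\ell\to1$. Hence $P_i(x,o)\to0$ as the level of $x$ grows. A step within $S$ changes the level by at most one. So for fixed $m$, the measure $P_i^m(x,\cdot)$ gives vanishing mass to each finite set as the level of $x$ grows. It follows that every simultaneously small set $B$ is finite.

Start $P_*$ at $x=(\ell_1,1)$, with $\ell_1$ above all the levels that meet $B$. Before it hits $o$, this chain never descends, and it rises at most one level per step. Lemma 5.9 gives
$$P_x(\tau_B>n)\ge c\,n^{-1-\lambda/h},\qquad n\ge1.\tag{16}$$
The kernel $P_*$ inherits every simultaneous drift inequality of the family.

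Suppose S.P.E.$(q)$ holds with the set $B$. Let $H$ be the restriction of $P_*$ to $B^c$. By (2), $V_{k+1}\ge\sum_{n\ge0}H^nV_k$ on $B^c$. As $V_0\ge1$,
$$\infty>V_q(x)\ge\sum_{n\ge0}\binom{n+q-1}{q-1}P_x(\tau_B>n).$$
By (16) this forces $q<1+\lambda/h$, that is, $q\le\lceil\lambda/h\rceil$.

Suppose J$(\alpha)$ holds with the set $B$. Following Douc *et al.* [6], let
$$\Phi_n(u)=\big(u^{1-\alpha}+c_1(1-\alpha)n\big)^{1/(1-\alpha)}.$$
This function is concave and increasing in $u$, and $\Phi_{n+1}(u-c_1u^\alpha)\le\Phi_n(u)$ whenever $u\ge c_1u^\alpha$. By (3) and Jensen's inequality, $\Phi_n(U(X_n))$ stopped at $\tau_B$ is a supermartingale. Hence $E_x\big[\tau_B^{1/(1-\alpha)}\big]<\infty$. By (16), $1/(1-\alpha)<1+\lambda/h$, which is $\alpha<\lambda/(\lambda+h)$. □

**Remark 5.5.** For the gauge of Remark 5.2, Examples 5.3 and 5.4 have $v_\ell\asymp\ell\log\ell$ and $\theta_\ell\to1$. The same proof then gives $P_x(\tau_B>n)\ge c\,n^{-1}(\log n)^{-1-\kappa/h}$ for $n\ge2$. These families satisfy neither S.P.E.$(2)$ nor any J$(\alpha)$, so Theorem 3.2 does not apply to them. When $\kappa>h$, Theorem 5.1(i) still gives containment under every adaptation.

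## References

[1] Atchadé, Y.F. and Fort, G. Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli*, 16(1):116–154, 2010. arXiv:0807.2952.

[2] Bai, Y. Simultaneous drift conditions for Adaptive Markov Chain Monte Carlo algorithms. *Preprint*, University of Toronto, 2009.

[3] Brown, A. and Rosenthal, J.S. Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084, version of June 2026.

[4] Craiu, R.V., Gray, L., Łatuszyński, K., Madras, N., Roberts, G.O. and Rosenthal, J.S. Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms. *Ann. Appl. Probab.*, 25(6):3592–3623, 2015.

[5] Derman, C. and Strauch, R.E. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 37:276–278, 1966.

[6] Douc, R., Fort, G., Moulines, E. and Soulier, P. Practical drift conditions for subgeometric rates of convergence. *Ann. Appl. Probab.*, 14(3):1353–1377, 2004.

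[7] Erdős, P., Feller, W. and Pollard, H. A property of power series with positive coefficients. *Bull. Amer. Math. Soc.*, 55:201–204, 1949.

[8] Georgakopoulos, A., Haslegrave, J., Sauerwald, T. and Sylvester, J. The power of two choices for random walks. *Combin. Probab. Comput.*, 31:73–100, 2022.

[9] Jarner, S.F. and Roberts, G.O. Polynomial convergence rates of Markov chains. *Ann. Appl. Probab.*, 12(1):224–247, 2002.

[10] Mykland, P., Tierney, L. and Yu, B. Regeneration in Markov chain samplers. *J. Amer. Statist. Assoc.*, 90:233–241, 1995.

[11] Nummelin, E. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 43:309–318, 1978.

[12] Pemantle, R. and Rosenthal, J.S. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Process. Appl.*, 82:143–155, 1999.

[13] Roberts, G.O. and Rosenthal, J.S. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.*, 44:458–475, 2007.

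[14] Touchette, H. and Lloyd, S. Information-theoretic limits of control. *Phys. Rev. Lett.*, 84:1156–1159, 2000.

[15] Yang, C. Recurrent and ergodic properties of adaptive MCMC. *Preprint*, University of Toronto, 2007.
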